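# AN INERTIAL SELF-ADAPTIVE ALGORITHM WITH BOUNDED STEPSIZES AND NON-SUMMABLE INCREMENTS FOR SOLVING EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the inertial subgradient extragradient algorithm of Rehman et al., whose stepsize may grow by summable increments $\varphi_n$. We show that summability is unnecessary if the stepsizes are kept below an arbitrary fixed ceiling. The problems considered are solvable, and their bifunctions are Lipschitz-type continuous, and convex and subdifferentiable in the second variable. For monotone bifunctions, the iterates converge strongly to the minimum-norm solution whenever $\varphi_n\to0$, while every constant positive increment fails on some problem. For bifunctions that are pseudomonotone with respect to the solution set and weakly upper semicontinuous in the first variable, we give a necessary and sufficient condition for convergence on the whole class. It is an averaged form of $\varphi_n=o(\beta_n)$, where $\beta_n$ is the anchoring parameter. No line search is used, and an example shows that the ceiling cannot be omitted.

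**Keywords.** Equilibrium problem; Inertial method; Non-monotonic stepsize rule; Non-summable increments; Strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$ satisfy $f(y,y)=0$ for $y\in C$. The equilibrium problem [1, 2] asks for a point $q\in C$ with
$$f(q,y)\ge0,\quad\forall y\in C.\tag{EP}$$
We write $S$ for its solution set. Variational inequalities correspond to $f(x,y)=\langle F(x),y-x\rangle$.

The extragradient method of Korpelevich [3] was carried over to (EP) in [4, 5]. It solves two strongly convex programs per iteration:
$$y_n=\operatorname*{argmin}_{y\in C}\Big\{\zeta f(u_n,y)+\tfrac12\|u_n-y\|^2\Big\},\qquad u_{n+1}=\operatorname*{argmin}_{y\in C}\Big\{\zeta f(y_n,y)+\tfrac12\|u_n-y\|^2\Big\}.$$
The second program may be solved over a half-space, and an anchoring step makes the convergence strong [6, 7]. The admissible values of $\zeta$ depend on the Lipschitz-type constants of $f$. The adaptive rule of Hieu et al. [8] avoids these constants, but it never increases the stepsize.

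Liu and Yang [9] allowed the stepsize to increase by summable increments $\varphi_n$. Rehman et al. [10] combined this rule with inertia and anchoring parameters $\beta_n$, and proved strong convergence for pseudomonotone equilibrium problems. Related rules appear in [11, 12], and summable growth is still assumed in the recent work [13]. Summability forces the stepsizes to converge. Hence only finitely many steps are too long, which is the basis of the convergence proof. For the same reason, a late reduction of the stepsize is essentially permanent.

Freer growth is possible with line searches, at the price of solving programs again. For monotone variational inequalities in finite dimensions, it is also provided by the rules of Malitsky [14] and Ou et al. [15]; see also the non-monotone extragradient rule of Shen and Kılınç-Karzan [16]. These rules use differences of operator values, which a general bifunction does not supply. This leads to the following question. *How large can the increments in the algorithm of [10] be, if every step is accepted and strong convergence is to be retained?*

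We answer this question for stepsizes kept below an arbitrary ceiling. Under the conditions of Section 2, our contributions are as follows.

1. For bifunctions that are pseudomonotone with respect to $S$, strong convergence holds if
$$\sup_{m\le n}\ \sum_{k=m}^n\big(\min\{\varphi_k,1\}-\delta\beta_k\big)<\infty\quad\text{for every }\delta>0\tag{A}$$
(Theorem 3.1). This covers summable increments, increments of order $o(\beta_n)$, and their sums. Condition (A) is also necessary for convergence on this class (Theorem 4.1).
2. For monotone bifunctions, $\varphi_n\to0$ suffices, whatever its relation to $\beta_n$ (Theorem 3.2).
3. In both cases, non-summable increments eventually give a lower bound on the stepsize that involves only the ceiling and the Lipschitz-type constant near the limit (Corollary 3.1).

For $\beta_n=(n+1)^{-b}$ with $0<b\le1$ and $\varphi_n=(n+1)^{-a}$ with $a\ge0$, convergence on the whole class holds in the following ranges.

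| Bifunctions | Rehman et al. [10] | This paper, with a ceiling |
|---|---|---|
| Pseudomonotone | if $a>1$ | if and only if $a>b$ |
| Monotone | if $a>1$ | if and only if $a>0$ |

The difficulty is that infinitely many steps may now move away from $S$. In Theorem 3.1 the anchoring compensates for them. In Theorem 3.2 the preceding steps do so, because a residual of a monotone problem is small compared with the sum of many earlier ones (Lemma 3.4).

Several ingredients have earlier sources. A ceiling is used in [14]. Weighing rare expansions against steady contraction is the average dwell-time idea of [17]. Lemma 3.4 reads an extragradient step as an inexact proximal step, as in [18], and compares a path with its time shift, as in the theory of monotone evolution equations [19]. The comparison of norms in Lemma 3.3 is familiar from Tikhonov regularization; see, e.g., [20].

Section 2 contains the assumptions and auxiliary lemmas. Section 3 presents the algorithm and its convergence. Section 4 constructs problems that show the sharpness of the conditions.

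## 2. Preliminaries

The bifunction $f$ is *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. We use the following conditions.

**(C1)** $S\ne\emptyset$, and $f$ is pseudomonotone with respect to $S$, that is, $f(y,q)\le0$ for all $y\in C$ and $q\in S$.

**(C2)** There is $c>0$ such that, for all $x,z\in H$ and $y\in C$,
$$f(x,z)\le f(x,y)+f(y,z)+c\|x-y\|^2+c\|y-z\|^2.$$

**(C3)** $\limsup_n f(x_n,y)\le f(x,y)$ whenever $x_n,y\in C$ and $x_n\rightharpoonup x$.

**(C4)** For every $x\in H$, the function $f(x,\cdot)$ is convex and subdifferentiable on $H$.

Every solvable pseudomonotone problem satisfies (C1). In [10], condition (C2) is stated on $C$ but applied with $x$ and $z$ outside $C$. We have stated it in the form used there, with $c=\max\{c_1,c_2\}$. By (C4), $f(x,\cdot)$ is finite, convex and lower semicontinuous, and hence continuous.

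We write $[t]_+=\max\{t,0\}$. For a sequence $\{t_k\}$ and a finite interval $I$ of positive integers, we put $t(I)=\sum_{k\in I}t_k$. The metric projection and the normal cone are denoted by $P_C$ and $N_C$.

**Lemma 2.1.** [21] *Let $g:H\to\mathbb R$ be convex and continuous, and let $Q\subset H$ be closed and convex. A point $x\in Q$ minimizes $g$ over $Q$ if and only if $0\in\partial g(x)+N_Q(x)$.*

**Lemma 2.2.** [22] *Let $E_n\ge0$, $b_n\in(0,1)$, $b_n\to0$ and $\sum b_n=\infty$. Suppose that, for every $\delta>0$, $E_{n+1}\le(1-b_n)E_n+\delta b_n$ for all large $n$. Then $E_n\to0$.*

The next lemma is a form of Minty's lemma.

**Lemma 2.3.** *Under* (C1), (C2) *and* (C4), *$S=\{q\in C: f(y,q)\le0\ \forall y\in C\}$. In particular, $S$ is closed and convex.*

*Proof.* One inclusion is (C1). Let $q$ belong to the right-hand side, let $y\in C$, and put $y_t=q+t(y-q)$ for $0<t<1$. Then
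$$0=f(y_t,y_t)\le f(y_t,q)+f(q,y_t)+2ct^2\|y-q\|^2\le tf(q,y)+2ct^2\|y-q\|^2.$$
Dividing by $t$ and letting $t\to0$ gives $q\in S$. □

## 3. Main Results

**Algorithm 3.1.**

***Step 0:*** Choose $\alpha\ge0$, $\mu\in(0,1)$, $0<\zeta_1\le\bar\zeta<\infty$ and $u_0,u_1\in C$. Choose $\varphi_n\ge0$, $\varepsilon_n>0$ and $\beta_n\in(0,1)$ with $\beta_n\to0$, $\sum\beta_n=\infty$ and $\varepsilon_n/\beta_n\to0$.

***Step 1:*** Choose $\alpha_n\in[0,\alpha]$ with $\alpha_n\|u_n-u_{n-1}\|\le\varepsilon_n$, and put
$$\chi_n=(1-\beta_n)\big[u_n+\alpha_n(u_n-u_{n-1})\big].$$

***Step 2:*** Compute $y_n=\operatorname*{argmin}_{y\in C}\{\zeta_nf(\chi_n,y)+\frac12\|\chi_n-y\|^2\}$.

***Step 3:*** Take $\omega_n\in\partial f(\chi_n,\cdot)(y_n)$ with $\chi_n-\zeta_n\omega_n-y_n\in N_C(y_n)$. Put
$$H_n=\{z\in H:\langle\chi_n-\zeta_n\omega_n-y_n,z-y_n\rangle\le0\},$$
and compute $u_{n+1}=\operatorname*{argmin}_{y\in H_n}\{\zeta_nf(y_n,y)+\frac12\|\chi_n-y\|^2\}$.

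***Step 4:*** Put
$$R_n=\|\chi_n-y_n\|^2+\|u_{n+1}-y_n\|^2,\qquad D_n=f(\chi_n,u_{n+1})-f(\chi_n,y_n)-f(y_n,u_{n+1}),$$
and
$$\zeta_{n+1}=\begin{cases}\min\Big\{\bar\zeta,\ \zeta_n+\varphi_n,\ \dfrac{\mu R_n}{2D_n}\Big\}&\text{if }D_n>0,\\[4pt] \min\{\bar\zeta,\ \zeta_n+\varphi_n\}&\text{otherwise.}\end{cases}$$
Increase $n$ by one and return to Step 1.

The ceiling $\bar\zeta$ need not be related to $c$. If $\sum\varphi_n<\infty$ and $\bar\zeta=\zeta_1+\sum\varphi_n$, the iteration is that of [10]. We omit the stopping test $\chi_n=y_n$, since the solution it detects need not have minimum norm.

Throughout this section, (C1), (C2) and (C4) are assumed. We put
$$p=P_S(0),\qquad \Phi_n=\|u_n-p\|^2,\qquad\hat\varphi_n=\min\{\varphi_n,1\},\qquad\sigma=\tfrac12(1+\mu).$$
The elements of $\mathcal B=\{n:2\zeta_nD_n>\sigma R_n\}$ are called *overshoots*.

By Lemma 2.1, $\omega_n$ exists, and $C\subset H_n$. The definition of $H_n$ and the optimality of $u_{n+1}$ give, for all $z\in H_n$,
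$$\zeta_n[f(\chi_n,z)-f(\chi_n,y_n)]\ge\langle\chi_n-y_n,z-y_n\rangle,\tag{3.1}$$
$$\zeta_n[f(y_n,z)-f(y_n,u_{n+1})]\ge\langle\chi_n-u_{n+1},z-u_{n+1}\rangle.\tag{3.2}$$
Adding (3.1) at $z=u_{n+1}$ to (3.2), we obtain, for $z\in C$,
$$\zeta_nf(y_n,z)\ge\langle\chi_n-u_{n+1},z-y_n\rangle+\|u_{n+1}-y_n\|^2-\zeta_nD_n.\tag{3.3}$$
Equivalently,
$$\|u_{n+1}-z\|^2\le\|\chi_n-z\|^2-R_n+2\zeta_nD_n+2\zeta_nf(y_n,z).\tag{3.4}$$

**Lemma 3.1.** *We have $\underline\zeta\le\zeta_n\le\bar\zeta$, where $\underline\zeta=\min\{\zeta_1,\mu/(2c)\}$. Moreover, there is $K>0$ such that every interval $I$ satisfies*
$$|\mathcal B\cap I|\le K\big(1+\hat\varphi(I)\big).$$

*Proof.* By (C2), $D_n\le cR_n$, and the bounds follow by induction. For $n\in\mathcal B$, we have $\zeta_{n+1}<(\mu/\sigma)\zeta_n$, so the stepsize drops by at least $\gamma=(1-\mu/\sigma)\underline\zeta$. For any $n$, it rises by at most $\min\{\varphi_n,\bar\zeta\}\le(1+\bar\zeta)\hat\varphi_n$. Summation over $I$ gives
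$$-\bar\zeta\le(1+\bar\zeta)\hat\varphi(I)-\gamma|\mathcal B\cap I|.$$
Take $K=(1+\bar\zeta)/\gamma$. □

The next lemma limits the effect of one overshoot. It applies to $z=p$ with $r=0$.

**Lemma 3.2.** *There is $M\ge1$, depending only on $c$, $\mu$ and $\bar\zeta$, with the following property. If $z\in C$ and $r\ge0$ satisfy*
$$f(y,z)\le r\|y-z\|+r^2,\quad\forall y\in C,\tag{3.5}$$
*then*
$$\max\big\{\sqrt{R_n},\ \|u_{n+1}-z\|\big\}\le M(\|\chi_n-z\|+r)\quad\text{for all }n,\tag{3.6}$$
$$\|u_{n+1}-z\|\le\|\chi_n-z\|+Mr\quad\text{for }n\notin\mathcal B.\tag{3.7}$$

*Proof.* Write $\chi,y,u,\zeta$ for $\chi_n,y_n,u_{n+1},\zeta_n$. Let $d>\|\chi-z\|+r$ and $e=\|y-z\|$. If $e>d$, put $t=d/e$ and $w=z+t(y-z)\in C$. Then $\|w-z\|=d$ and $\|\chi-w\|\le2d$. By convexity, (C2) and (3.5),
$$t[f(\chi,z)-f(\chi,y)]\le f(\chi,z)-f(\chi,w)\le f(w,z)+5cd^2\le(2+5c)d^2.$$
Hence (3.1) gives $e^2-de\le\langle\chi-y,z-y\rangle\le\bar\zeta(2+5c)de$. Thus $e\le(1+\bar\zeta(2+5c))d$, which also holds if $e\le d$. Letting $d$ decrease, we get
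$$\|\chi-y\|\le\big(2+\bar\zeta(2+5c)\big)(\|\chi-z\|+r).\tag{3.8}$$

Next, let $a>\|\chi-y\|$ and $b=\|u-y\|$. If $b>a$, put $t=a/b$ and $w=y+t(u-y)\in H_n$. Convexity, (C2) and (3.1) yield
$$t\zeta f(y,u)\ge\zeta f(y,w)\ge\zeta[f(\chi,w)-f(\chi,y)]-2c\zeta a^2\ge t\langle\chi-y,u-y\rangle-2c\zeta a^2.$$
On the other hand, (3.2) at the point $y$ gives $\zeta f(y,u)\le\langle\chi-y,u-y\rangle-b^2$. Therefore $tb^2\le2c\zeta a^2$, that is, $b\le2c\zeta a$. Letting $a$ decrease, we obtain
$$\|u-y\|\le\max\{1,2c\bar\zeta\}\,\|\chi-y\|.$$
Together with (3.8), this proves (3.6).

Finally, let $n\notin\mathcal B$ and $d=\|\chi-z\|$. By (3.4) and (3.5),
$$\|u-z\|^2\le d^2-(1-\sigma)R_n+2\bar\zeta\big(rd+r\sqrt{R_n}+r^2\big)\le d^2+2\bar\zeta rd+\Big(2\bar\zeta+\frac{\bar\zeta^2}{1-\sigma}\Big)r^2.$$
This gives (3.7) for $M$ large enough. □

The following estimate does not require the iterates to be bounded.

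**Lemma 3.3.** *Suppose that* (C3) *holds or that $f$ is monotone on $C$. For every $\delta>0$ and all large $n$,*
$$\|\chi_n-p\|^2\le(1-\tfrac12\beta_n)\Phi_n+\delta\beta_n+\delta R_n.\tag{3.9}$$

*Proof.* Put $w_n=u_n+\alpha_n(u_n-u_{n-1})$. Then $\|w_n-p\|^2\le(1+\varepsilon_n)\Phi_n+\varepsilon_n+\varepsilon_n^2$, and
$$\begin{aligned}\|\chi_n-p\|^2&=(1-\beta_n)\|w_n-p\|^2+\beta_n\|p\|^2-\beta_n(1-\beta_n)\|w_n\|^2\\&\le(1-\beta_n)\|w_n-p\|^2+\beta_n(\|p\|^2-\|\chi_n\|^2).\end{aligned}$$
Since $\varepsilon_n=o(\beta_n)$, it suffices to show that eventually
$$\beta_n(\|p\|^2-\|\chi_n\|^2)\le\tfrac12\delta\beta_n+\delta R_n.$$
If this fails, then along a subsequence $\|\chi_n\|^2<\|p\|^2-\delta/2$ and $R_n\le\beta_n\|p\|^2/\delta\to0$. Along a further subsequence, $y_n\rightharpoonup q\in C$ with $\|q\|<\|p\|$. By (3.3) and Lemma 3.1, on this subsequence
$$\liminf f(y_n,y)\ge0,\quad\forall y\in C.\tag{3.10}$$
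Under (C3), this gives $q\in S$. If $f$ is monotone, it gives $f(y,q)\le\liminf f(y,y_n)\le0$ for all $y\in C$, so $q\in S$ by Lemma 2.3. Both conclusions contradict $p=P_S(0)$. □

**Theorem 3.1.** *Let* (C1)–(C4) *and* (A) *hold. Then every sequence $\{u_n\}$ generated by Algorithm 3.1 converges strongly to $P_S(0)$.*

*Proof.* Put $A=2M^2$. By Lemma 3.1 and (A), there is $\Gamma>0$ such that
$$A^{|\mathcal B\cap I|}\le\Gamma e^{\beta(I)/4}\quad\text{for every interval }I.\tag{3.11}$$
Fix $0<\delta\le\min\{1-\sigma,1/A\}$, and let (3.9) hold for $n\ge N$. For such $n\notin\mathcal B$, (3.4) and (C1) give
$$\Phi_{n+1}\le(1-\tfrac12\beta_n)\Phi_n+\delta\beta_n.$$
For $n\in\mathcal B$, (3.6) gives $\delta R_n\le\frac12\|\chi_n-p\|^2$ and $\Phi_{n+1}\le M^2\|\chi_n-p\|^2$. Using (3.9), we find in both cases
$$\Phi_{n+1}\le A^{\mathbf 1_{\mathcal B}(n)}\big(e^{-\beta_n/2}\Phi_n+\delta\beta_n\big),\quad n\ge N.$$
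Iterating this inequality and applying (3.11), we obtain
$$\Phi_{n+1}\le\Gamma e^{-\beta([N,n])/4}\Phi_N+e^{1/2}\Gamma\delta\sum_{k=N}^n\beta_ke^{-\beta([k,n])/4}.$$
The last sum is at most $\int_0^\infty e^{-t/4}dt=4$. Hence $\limsup\Phi_n\le8\Gamma\delta$. Since $\Gamma$ does not depend on $\delta$, it follows that $\Phi_n\to0$. □

Theorem 3.1 contains [10, Theorem 3.1]. We now turn to monotone bifunctions. Put $g_n=\|\chi_n-u_n\|$.

**Lemma 3.4.** *Let $f$ be monotone on $C$. There is $M_1>0$ such that, for every integer $J\ge1$, there is an integer $N\ge1$ with*
$$R_n\le\frac{M_1}{J}\sum_{k=n-N}^{n-1}R_k+M_1\Big(\sum_{k=n-N}^ng_k\Big)^2\tag{3.12}$$
*whenever $n>N$ and $|\mathcal B\cap[n-N,n]|\le2K$.*

*Proof.* The constants implied by $\lesssim$ depend only on $c,\mu,\underline\zeta,\bar\zeta$. Put $v_k=(\chi_k-u_{k+1})/\zeta_k$, so that $\|v_k\|\lesssim\sqrt{R_k}$. By (3.3),
$$f(y_k,y)\ge\langle v_k,y-y_k\rangle-cR_k,\quad\forall y\in C.$$
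Monotonicity has two consequences. First, $z=y_k$ satisfies (3.5) with some $r\lesssim\sqrt{R_k}$. Second,
$$\langle v_j-v_i,y_j-y_i\rangle\ge-c(R_i+R_j)\quad\text{for all }i,j.\tag{3.13}$$

**Claim.** *Let $h\ge1$ and $m>h^2$ be integers, and let $W=[m-h^2,m-1]$. Then*
$$\|u_m-u_k\|\lesssim\sqrt{R(W)}+g(W),\qquad m-h\le k<m.\tag{3.14}$$

To prove the claim, put $t_i=\sum_{l<i}\zeta_l$, and let $x(t)$ be the piecewise affine path with $x(t_i)=u_i$. On $(t_i,t_{i+1})$, put $v(t)=v_i$. On this interval,
$$\|x'(t)+v_i\|=g_i/\zeta_i,\qquad\|x(t)-y_i\|\le\sqrt{R_i}+g_i.\tag{3.15}$$
Let $\tau=t_m-t_k\le h\bar\zeta$ and $\Delta(t)=x(t+\tau)-x(t)$.

The interval $[t_{m-h^2},t_m]$ has length at least $\max\{\tau,h^2\underline\zeta\}$. It therefore contains at least $h\underline\zeta/(2\bar\zeta)$ non-overlapping intervals of length $\tau$. On one of them, say $[t_*,t_*+\tau]$, we have $\int\|v\|^2\lesssim R(W)/h$. Note that $t_*\le t_k$. By the Cauchy–Schwarz inequality,
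$$\|\Delta(t_*)\|\lesssim\sqrt{R(W)}+g(W).$$
If $t\in(t_i,t_{i+1})$ and $t+\tau\in(t_j,t_{j+1})$, then (3.13) and (3.15) give
$$\frac{d}{dt}\|\Delta(t)\|^2\lesssim R_i+R_j+g_i^2+g_j^2+(g_i+g_j)\|\Delta(t)\|.$$
As $t$ runs through $[t_*,t_k]$, the indices $i$ and $j$ stay in $W$, and each takes a given value for a time at most $\bar\zeta$. Thus $\Delta_*=\max_{[t_*,t_k]}\|\Delta\|$ satisfies
$$\Delta_*^2\lesssim R(W)+g(W)^2+g(W)\Delta_*.$$
Since $\Delta(t_k)=u_m-u_k$, the claim follows.

Now put $N_0=1$, $N_{i+1}=N_i+N_i^4$ and $N=N_J$. Let $E=R([n-N,n-1])$ and $G=g([n-N,n])$. The intervals
$$W_i=[n-N_{i+1},\,n-N_i-1],\qquad 0\le i<J,$$
are disjoint, so $R(W_i)\le E/J$ for some $i$. Take $m=n-N_i$ and $h=N_i^2$, so that $W=W_i$ in the claim. Choose $k\in[m-h,m-1]$ with $R_k\le E/(Jh)$, and put $z=y_k$. Then (3.5) holds with $N_ir\lesssim\sqrt{E/J}$, and (3.14) gives
$$\|u_m-z\|\le\|u_m-u_k\|+g_k+\sqrt{R_k}\lesssim\sqrt{E/J}+G.$$
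By Lemma 3.2, each of the $N_i$ steps $j=m,\dots,n-1$ satisfies
$$\|u_{j+1}-z\|\le M^{\mathbf 1_{\mathcal B}(j)}\big(\|u_j-z\|+g_j+Mr\big).$$
At most $2K$ of them are overshoots. Consequently,
$$\|\chi_n-z\|\le M^{2K}\big(\|u_m-z\|+G+MN_ir\big)\lesssim\sqrt{E/J}+G.$$
Finally, (3.6) gives $R_n\lesssim E/J+G^2$, which is (3.12). □

**Theorem 3.2.** *Let $f$ be monotone on $C$, let $S\neq\emptyset$, and let* (C2) *and* (C4) *hold. If $\varphi_n\to0$, then every sequence $\{u_n\}$ generated by Algorithm 3.1 converges strongly to $P_S(0)$.*

*Proof.* Put $\kappa=(1-\sigma)/2$ and $\eta=\kappa/(2K+1)$. Choose $J$ with $2c\bar\zeta M_1/J\le\eta$, and take $N$ from Lemma 3.4. Since $\varphi_n\to0$, Lemma 3.1 shows that every sufficiently late interval of $N+1$ integers contains at most $2K$ overshoots. Put
$$q_k=\eta R_k+M_2g_k^2,\qquad M_2=2c\bar\zeta M_1(N+1).$$
By (3.12), $2\zeta_nD_n\le2c\bar\zeta R_n\le\sum_{k=n-N}^nq_k$ for large $n$. Let $0<\delta\le\kappa$. From (3.4) and (3.9), for large $n$,
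$$\Phi_{n+1}\le(1-\tfrac12\beta_n)\Phi_n+\delta\beta_n-\kappa R_n+\mathbf 1_{\mathcal B}(n)\sum_{k=n-N}^nq_k.\tag{3.16}$$

For $n>N$, define
$$U_n=\sum_{j\in\mathcal B,\ j\ge n}\ \sum_{k=j-N}^{n-1}q_k,\qquad V_n=\sum_{i=1}^N\frac{N+1-i}{N}\,q_{n-i},$$
where empty sums are zero. Then
$$U_{n+1}=U_n+|\mathcal B\cap[n,n+N]|\,q_n-\mathbf 1_{\mathcal B}(n)\sum_{k=n-N}^nq_k,\qquad V_{n+1}=V_n+q_n-\frac1N\sum_{i=1}^Nq_{n-i}.$$
Also, $U_n+V_n\le(2K+1)\sum_{i=1}^Nq_{n-i}$ for large $n$. Put $E_n=\Phi_n+U_n+V_n$. Adding the two identities to (3.16) and using $(2K+1)\eta=\kappa$, we get
$$E_{n+1}\le E_n-\frac{\beta_n}2\Phi_n-\frac{U_n+V_n}{N(2K+1)}+\delta\beta_n+(2K+1)M_2g_n^2.$$
Since $g_n\le\varepsilon_n+\beta_n\|u_n\|$, we have $g_n^2=O(\beta_n^2)(1+\Phi_n)$. Hence the last term is eventually at most $\frac14\beta_n\Phi_n+\delta\beta_n$. As $\beta_n\to0$, it follows that
$$E_{n+1}\le(1-\tfrac14\beta_n)E_n+2\delta\beta_n$$
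for all large $n$. The sequence $\{E_n\}$ does not depend on $\delta$, so Lemma 2.2 gives $E_n\to0$. Therefore $u_n\to p$. □

Non-summable increments allow the stepsize to recover from a small initial value and from reductions made far from the limit.

**Corollary 3.1.** *In Theorem 3.1 or 3.2, suppose also that $\sum\varphi_n=\infty$ and that* (C2) *holds with a constant $c_*>0$ for points in some neighborhood of $p$. Then $\zeta_n\ge\zeta_*:=\min\{\bar\zeta,\mu/(2c_*)\}$ for all large $n$.*

*Proof.* We have $\chi_n\to p$, and $R_n\to0$ by (3.6). Hence eventually $D_n\le c_*R_n$, so $\zeta_{n+1}\ge\min\{\zeta_n+\varphi_n,\zeta_*\}$. The assertion follows from $\sum\varphi_n=\infty$. □

For variational inequalities, Steps 2 and 3 become
$$y_n=P_C(\chi_n-\zeta_nF(\chi_n)),\qquad u_{n+1}=P_{H_n}(\chi_n-\zeta_nF(y_n)),$$
and $D_n=\langle F(\chi_n)-F(y_n),u_{n+1}-y_n\rangle$.

**Corollary 3.2.** *Let $F:H\to H$ be Lipschitz continuous, let $f(x,y)=\langle F(x),y-x\rangle$, and let $S\ne\emptyset$. Then $u_n\to P_S(0)$ strongly in each of the following cases:*

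(i) *$F$ is monotone on $C$, and $\varphi_n\to0$;*

(ii) *$F$ is pseudomonotone and sequentially weakly continuous on $C$, and* (A) *holds.*

*Proof.* Conditions (C1), (C2) and (C4) hold, so (i) follows from Theorem 3.2.

For (ii), note that (C3) was used only to deduce $q\in S$ from (3.10). Suppose instead that $\langle F(q),x-q\rangle<0$ for some $x\in C$. For small $t\in(0,1)$, the point $w=q+t(x-q)$ satisfies $\langle F(w),w-q\rangle<0$. Along the subsequence in (3.10), eventually $\langle F(w),w-y_n\rangle<0$, and so $\langle F(y_n),w-y_n\rangle<0$ by pseudomonotonicity. Thus
$$\langle F(y_n),x-y_n\rangle<\langle F(y_n),x-w\rangle\to(1-t)\langle F(q),x-q\rangle<0.$$
This contradicts (3.10). □

## 4. Counterexamples

All problems in this section have $C=H$ and $f(x,y)=\langle F(x),y-x\rangle$ with $F$ Lipschitz continuous, so (C2) and (C4) hold. We always make the admissible choice $\alpha_n=0$.

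Here $H_n=H$ and $D_n=\|u_{n+1}-y_n\|^2/\zeta_n$, so
$$\zeta_{n+1}\ge\tfrac12\mu\zeta_n.\tag{4.1}$$
Moreover, if $\|F(\chi_n)-F(y_n)\|\le(\mu/\bar\zeta)\|\chi_n-y_n\|$, then
$$\zeta_{n+1}=\min\{\bar\zeta,\zeta_n+\varphi_n\}.\tag{4.2}$$

In Theorems 4.1 and 4.2, the parameters of Step 0 are given, and we choose only the problem and the starting point. Put $\lambda=\min\{1,\bar\zeta\}$ and $\lambda_0=\min\{\zeta_1,\mu\lambda/2\}$. Fix $\ell>0$ so small that $s=\ell\bar\zeta$ and $s_0=\ell\lambda_0$ satisfy
$$2s\le\mu,\qquad 40s^2\le s_0.$$
In particular, $s\le1/40$. For $h>0$ and $\eta\ge0$, define
$$T_h(z,\eta)=\min\{z,\ \eta+[2h-z]_+\}.$$
Single coordinates of $u_k,\chi_k,y_k$ will follow the recursion
$$\xi_k=(1-\beta_k)x_k+\beta_ka,\qquad w_k=\xi_k-s_kT_h(\xi_k,\eta_k),\qquad x_{k+1}=\xi_k-s_kT_h(w_k,\eta_k').\tag{4.3}$$
The next lemma isolates one evaluation point, near which the operator can then be changed.

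**Lemma 4.1.** *Let* (4.3) *hold for $k\ge m\ge1$, with $x_m\ge0$, $a\ge0$, $a\beta_k\le2s^2h$, $s_k\in[s_0,s]$ and $\eta_k,\eta_k'\in[0,sh]$. Put $\rho=s_0h/8$, and suppose that $\xi_n=h$ for some $n\ge m$. Then $w_n\in[3h/4,h]$. Apart from $w_n$ and possibly $\xi_{n+1}$, all the terms $\xi_k,w_k$ are at distance greater than $\rho$ from $w_n$.*

*Proof.* For $z\ge0$ and $\eta\le sh$, we have $0\le T_h(z,\eta)\le\min\{z,2h\}$. Hence all terms are nonnegative. Since $T_h$ is 1-Lipschitz in each variable, $|x_{k+1}-w_k|\le3s^2h$. Therefore
$$\xi_{k+1}\le w_k+5s^2h\le w_k+\rho.$$
If $\xi_k\le h$, then $w_k=(1-s_k)\xi_k\le h-8\rho$, and all later $\xi$'s are at most $h-7\rho$. Thus $\xi_n=h$ forces $\xi_k>h$ and $w_k\ge h-\rho$ for $k<n$, while $3h/4\le w_n\le h-8\rho$.

Finally, if $\xi_k\le w_n+\rho$, then $w_k\le(1-s_0)(w_n+\rho)\le w_n-5\rho$ and $\xi_{k+1}\le w_n-4\rho$. By induction, this applies to every $k\ge n+1$. □

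**Theorem 4.1.** *If* (A) *fails, there is a problem in $\ell^2$ satisfying* (C1)–(C4), *with a unique solution $p$, for which a run of Algorithm 3.1 has $\limsup\|u_n-p\|\ge1$. Hence* (A) *is necessary and sufficient for all runs on all problems satisfying* (C1)–(C4) *to converge strongly to $P_S(0)$.*

*Proof.* Let $\delta>0$ violate (A), and put $\Lambda=e^{6/\delta}$. Let $e_0,e_1,\dots$ be the standard basis. We shall choose a vector $a$ with $a_0=0$ and $a_j\in\{0,2^{-j}\}$, and we describe all points in the translated variable $z=u+a$. Step 1 then reads $z\mapsto(1-\beta_k)z+\beta_ka$. The run starts at $u_1=e_0$, that is, at $z=e_0+a$.

*The form of the operator.* We take $F(z)=\sum_jG_j(z)e_j+\sum_jV_j(z)$. Some coordinates, including $j=0$, are *plain*, meaning that $G_j(z)=\ell z_j$ and $V_j=0$. For the others,
$$G_j(z)=\ell\,T_{h_j}\big(z_j,\ \theta_j[b_j-|z_0|]_+\big),$$
$$V_j(z)=\gamma_j\Big[1-\frac{|z_j-d_j|+|z_{j+1}|}{\rho_j}\Big]_+(z_{j+1}e_j-z_je_{j+1}),$$
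where
$$0<\theta_j\le2^{-j},\quad 0<b_j\le sh_j,\quad \rho_j=\frac{s_0h_j}8,\quad \frac{3h_j}4\le d_j\le h_j,\quad 0<\gamma_j\le\frac{3\Lambda}\lambda.$$

The map $G=\sum_j G_je_j$ is $2\ell$-Lipschitz. The maps $V_j$ are uniformly Lipschitz, and each coordinate occurs in at most two of them. Thus $F$ is Lipschitz continuous, and $F(0)=0$. Furthermore,
$$\langle F(z),z\rangle=\sum_jz_jG_j(z).$$
Every term is nonnegative. For $z\ne0$ the sum is positive: use $j=0$ if $z_0\ne0$, and any nonzero coordinate otherwise. Hence $z=0$ is the only solution, and (C1) holds.

Each component of $F$ depends on finitely many coordinates, so $F$ is sequentially weakly continuous. By Fatou's lemma, $\langle F(z),z\rangle$ is sequentially weakly lower semicontinuous. These two facts give (C3).

*The plan of the run.* We fix the coordinates one at a time. Untreated coordinates rest at $a_j$, and each new term vanishes at the points $\chi_k,y_k$ of the part of the run already fixed. We maintain the following property:

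> Each nonzero $V_j$ vanishes at all the points $\chi_k,y_k$ except one point $y_n$, and $\zeta_n\ge\lambda$ at this index.

We call such an index a *transfer time*. Since $2\ell\le\mu/\bar\zeta$, (4.2) holds at all other times. Together with (4.1), this gives $s_k:=\ell\zeta_k\in[s_0,s]$ for all $k\ge1$. The zeroth coordinates of $\chi_k$ and $y_k$ are positive and tend to zero.

*One transfer.* Suppose that coordinate $j$ rests at $a_j$ before time $m$, and from then on follows (4.3) under the hypotheses of Lemma 4.1. Suppose also that $\xi_n=h_j$ and $\zeta_n\ge\lambda$. Set
$$a_{j+1}=0,\qquad d_j=w_n,\qquad\gamma_j=3\Lambda/\zeta_n.$$
Then $V_j(y_n)=-\gamma_jw_ne_{j+1}$. This leaves coordinate $j$ unchanged, and gives coordinate $j+1$ of the next iterate the value
$$3\Lambda w_n\ge2\Lambda h_j.\tag{4.4}$$
Coordinate $j+1$ of $\chi_{n+1}$ then exceeds $\rho_j$, provided that $\beta_{n+1}\le1/2$, and so $V_j(\chi_{n+1})=0$. By Lemma 4.1 and induction on time, $V_j$ vanishes at all other evaluation points, whatever the later values $s_k\in[s_0,s]$ are. The stated property is therefore preserved.

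*One round.* Let $j$ be the first untreated coordinate. Take $m$ beyond all earlier transfer times and so large that $\beta_k\le s^2$ for $k\ge m$. Put $a_j=2h_j=2^{-j}$. Choose $b_j\in(0,sh_j]$ smaller than the zeroth coordinates of $\chi_k,y_k$ for all $k\le m$.

If $\theta_j=0$, coordinate $j$ stays at $2h_j$. If $\theta_j=2^{-j}$ and no more transfers are made, it stays in $[0,2h_j]$, and eventually $\eta_k'\ge\theta_jb_j/2$. Then $x_{k+1}\le(1-\epsilon)\xi_k$ for a fixed $\epsilon>0$ and all large $k$. Since $\beta_k\to0$, we get $\xi_k\to0$. Choose $m'>m$ such that, in this second case, $\xi_k<h_j$ for all $k\ge m'$.

Since $\delta$ violates (A), for any $L>3$ there is an interval $I\subset[m',\infty)$ with
$$\hat\varphi(I)\ge L+\delta\beta(I).$$
Put $n_0=\min I$, and let $n_i$ be the least integer with
$$\sum_{n_{i-1}<k<n_i}\hat\varphi_k\ge1.\tag{4.5}$$
If $n_q$ is the last of these integers in $I$, then $3(q+1)\ge\hat\varphi(I)$. We make transfers at $n_1,\dots,n_q$. By (4.2) and (4.5), $\zeta_{n_i}\ge\lambda$ at each of them.

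The stepsizes up to time $n_1$ do not depend on $\theta_j$. By the intermediate value theorem, some $\theta_j\in(0,2^{-j})$ gives $\xi_{n_1}=h_j$. We fix this value and make the first transfer.

For $1\le i<q$, let $X$ be the value received by coordinate $j+i$ at time $n_i+1$, and put
$$Z=X\prod_{n_i<k\le n_{i+1}}(1-\beta_k).$$
Consider (4.3) for this coordinate, with $a=0$ and $\eta_k=\eta_k'=0$. For $h=Z/2$, we get $\xi_{n_{i+1}}=Z>h$. For $h=Z$, we get $\xi_{n_{i+1}}\le h$. Hence some $h_{j+i}\in[Z/2,Z]$ gives $\xi_{n_{i+1}}=h_{j+i}$. Take $\theta_{j+i}=2^{-j-i}$, and take $b_{j+i}\in(0,sh_{j+i}]$ so small that indeed $\eta_k=\eta_k'=0$ up to time $n_{i+1}$. Then make the next transfer. By (4.4), it delivers at least $\Lambda Z$.

We let coordinate $j+q$ be plain. Since $1-\beta_k\ge e^{-2\beta_k}$ on $I$, its value at time $n_q+1$ is at least
$$2^{-j}\Lambda^qe^{-2\beta(I)}\ge2^{-j}e^{2(L-3)/\delta}.$$
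This is at least $1$ if $L$ is chosen large enough. Infinitely many rounds give $\limsup\|u_n-p\|\ge1$. The sufficiency of (A) is Theorem 3.1. □

The operator just constructed is only shown to be pseudomonotone with respect to $S$. For the smaller classes, the next theorem proves sharpness under additional assumptions on $\{\varphi_n\}$. These cover the table in Section 1.

**Theorem 4.2.** (i) *If $\liminf\varphi_n/\beta_n>0$, there is a Lipschitz continuous pseudomonotone $F:\mathbb R\to\mathbb R$ with $S=\{0\}$ for which a run of Algorithm 3.1 is unbounded.*

(ii) *If $\varphi_n\equiv\varphi>0$, there is a Lipschitz continuous monotone $F:\mathbb R\to\mathbb R$ with a unique zero for which a run of Algorithm 3.1 does not converge.*

*Proof.* (i) Define $n_i$ by (4.5), starting from $n_0=0$. The sums of $\hat\varphi_k$ over $(n_{i-1},n_i]$ are at most $3$, so the corresponding sums of $\beta_k$ are bounded. Hence there is $\nu>0$ with
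$$\Pi_i:=\prod_{n_{i-1}<k\le n_i}(1-\beta_k)\ge\nu\quad\text{for all }i.$$
Define $\Lambda$ by $\lambda\Lambda=1+64/\nu^2$. We construct an odd function $F$ in stages, starting from $u_1=1$.

At stage $i$, put $X_i=|u_{n_{i-1}+1}|$ and $Z=\Pi_iX_i$. By symmetry, assume that the iterate is positive. Consider (4.3) with $a=0$, with $\eta_k=\eta_k'=\eta$, and with $s_k=\ell\zeta_k$ determined by (4.2). For $h=Z/4$ and $\eta=0$, we have $\xi_{n_i}=Z>h$. Fix $\eta\in(0,sZ/4]$ so small that $\xi_{n_i}>h$ still holds. For $h=Z$, we have $\xi_{n_i}\le h$. Thus some $h_i\in[Z/4,Z]$ gives $\xi_{n_i}=h_i$. On $[h_i/2,X_i]$, define
$$F(z)=\ell T_{h_i}(z,\eta)+\Lambda h_i\Big[1-\frac{8|z-w_{n_i}|}{s_0h_i}\Big]_+.$$
By Lemma 4.1, all evaluation points of this stage lie in this interval, and the second term is nonzero only at $y_{n_i}$. Since $\zeta_{n_i}\ge\lambda$, we obtain
$$X_{i+1}\ge(\lambda\Lambda-1)h_i\ge16X_i/\nu,\qquad h_{i+1}\ge\nu X_{i+1}/4\ge4X_i.$$
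Set $F(0)=0$, and interpolate linearly on $[0,h_1/2]$ and on each $[X_i,h_{i+1}/2]$. The slopes there lie in $[0,2\ell]$. Thus $F$ is Lipschitz continuous. Also $zF(z)>0$ for $z\ne0$, which implies pseudomonotonicity on $\mathbb R$. Finally, $X_i\to\infty$.

(ii) By rescaling $F$, the stepsizes and $\varphi$, we may assume that $\bar\zeta=1$. Let $N$ be a large integer, and put
$$d=\sum_{i\ge0}[1-\mu/2-i\varphi]_+,\qquad b=N-d-\tfrac12.$$
Let $F(x)=1$ for $x\ge0$ and $F(x)=x-b$ for $x\le-1/4$, with linear interpolation in between. Call $n$ a *return time* if $\zeta_n=1$ and $\chi_n\in[1/4,3/4]$. At a return time,
$$y_n=\chi_n-1,\qquad u_{n+1}=b+1,\qquad\zeta_{n+1}=\mu/2+O(N^{-2}).$$
As long as the subsequent points are positive, they satisfy
$$u_{k+1}=y_k=\chi_k-\zeta_k,\qquad\zeta_{k+1}=\min\{1,\zeta_k+\varphi\}.\tag{4.6}$$
Under (4.6), the next $N$ stepsizes sum to $N-d+O(N^{-2})$. Hence $\zeta_{n+N+1}=1$ and
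$$\chi_{n+N+1}=\tfrac12+O(N^{-2})+O\Big(N^2\sup_{k>n}\beta_k\Big).$$
For $N$ fixed and large, and for all large $n$, this value lies in $[1/4,3/4]$. All intermediate points are then positive, so (4.6) is valid and $n+N+1$ is again a return time.

To obtain a first late return time, prescribe $\chi_n=1/2$ for a large $n$ and solve (4.6) backwards for $u_1$. The resulting run equals $b+1$ infinitely often and is below $1$ infinitely often. □

The last problem shows that neither Theorem 3.1 nor Theorem 3.2 remains true with $\bar\zeta=\infty$.

**Problem 4.1.** Let $H=\mathbb R$, and describe points by $z=u+1$, so that Step 1 reads $z\mapsto z+\beta_n(1-z)$. Put $Y_k=8^{-k}$ for $k\ge1$. Let $F(z)=z$ for $z\le0$ and $F(z)=Y_k^3$ on $[Y_k,5Y_k]$. Interpolate linearly between these intervals, and keep $F$ constant beyond $5Y_1$. Then $F$ is monotone and Lipschitz continuous.

Start with $z=0$ and $\zeta_1=1$, and use no ceiling. We choose $\beta_n$ and $\varphi_n$ in stages. Stage $k$ begins with $|z|<Y$ and $\zeta_n\le2Y^{-2}$, where $Y=Y_k$.

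1. Repeatedly choose $\beta_n$ so that $\chi_n=5Y$, and take $\varphi_n=\min\{\beta_n/k,\ 2Y^{-2}-\zeta_n\}$. Then $D_n=0$, and the next iterate is $5Y-\zeta_nY^3$. Thus $\beta_{n+1}\ge\zeta_nY^3$ during this phase. After finitely many steps, the stepsize is $2Y^{-2}$, the iterate is $3Y$, and the $\beta_n$ of this stage sum to at least $1$.
2. Take $\varphi_n=0$ for the rest of the stage. Choose the next two anchored points to be $7Y/2$ and $7Y/4$. The resulting iterates are $3Y/2$ and $7Y/4+1/(2Y)$.
3. Use $\beta_n=1/(n+1)$ until $|z|<Y_{k+1}$. This takes finitely many steps by Theorem 3.1, since the stepsizes no longer increase.

In the first two phases, $0<\beta_n<1$ and $\beta_n\le16Y_k$. Hence $\beta_n\to0$, $\sum\beta_n=\infty$ and $\varphi_n=o(\beta_n)$. Nevertheless, the iterates are unbounded.
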